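# A Covering-Free Proof of the Generalization Bound for the Regularized Proportional Fairness Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

RPF-Net is a learned mechanism for dividing resources among strategic agents without payments. Its main guarantee (Zeng et al., 2025, Theorem 2) bounds the gap between the training and expected values of welfare and exploitability. We give a one-page proof whose only probabilistic tools are the inequalities of Hoeffding and Markov. Parameters with a large error occupy a small volume, so every parameter is close to one with a small error. The proof needs no Rademacher complexity, covering number or finite net, and it gives explicit constants.

The published statement is ambiguous on two points: a factor $1/L$ where its derivation gives $1/\sqrt L$, and the status of a Lipschitz constant. We settle both separately from the main proof.

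## 1 Introduction

A supplier who cannot charge for resources must trade social welfare against the agents' incentive to lie. Zeng et al. (2025) learn this trade-off from $L$ samples. In their mechanism, RPF-Net, a neural network supplies a linear penalty to the proportional fairness program. Their generalization theorem says that good performance on the sample carries over to the underlying distribution. That theorem is the subject of this paper.

The original proof introduces four kinds of function classes and makes four comparisons between covering numbers. It also imports a Rademacher generalization theorem, Massart's lemma and a covering bound for neural networks. All of these can be removed. Our **main contributions** are as follows.

- We prove the bound by one volume argument, which handles the welfare and every agent's exploitability together (Theorem 1). Appendix A contains the entire proof. The factor $\psi N$ in the leading term improves to $N\log\psi$ for welfare, and the exploitability bound has no factor $N$.
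- We determine when the inequality holds exactly as printed, with $1/L$ in its first term (Proposition 1). It holds for a fixed network. It also holds uniformly over networks if its constant may depend on the architecture, and that dependence is unavoidable.
- We show that the Lipschitz constant in the bound is a real hypothesis for exploitability and is unnecessary for welfare (Proposition 2).

The two propositions are not used in the proof of Theorem 1.

### 1.1 Related Work

**Generalization of learned mechanisms:** The proof of Zeng et al. (2025), like that of Zeng et al. (2023) for ExS-Net, adapts the analysis of auction networks by Dütting et al. (2024). We retain one observation from that analysis: moving all utilities by at most $\gamma$ moves the gain from misreporting by at most $2\gamma$. For auctions, Qin et al. (2022, Lemma A.1) apply Hoeffding's inequality directly to a cover; see also Duan et al. (2022). This avoids Rademacher complexity but still transfers covering numbers between function classes.

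**Lipschitz dependence on parameters:** Deriving uniform convergence from Lipschitz dependence on parameters is standard (Shalev-Shwartz et al., 2009). Long & Sedghi (2020) do so for deep networks through covering numbers, and our Step 1 is an $\ell_1$ version of their perturbation estimate. Wang & Chen (2026) use a Lipschitz condition of this kind for predictors followed by a fair allocation program.

**Volume arguments:** Our replacement for covers combines two known ideas. Averaging a failure probability over parameters and applying Markov's inequality comes from PAC-Bayesian analysis (McAllester, 1999). Shrinking a convex set toward one of its points is the device used by Blum & Kalai (1999) for universal portfolios. Our contribution is the short proof that they yield here.

**Organization.** Section 2 defines the model, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A–C.

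## 2 Preliminaries & Problem Formulation

There are $N$ agents and $M$ divisible resources. A profile $y=(v,x,b)$ consists of positive values $v_{i,m}$, demands $x_{i,m}$ and budgets $b_m\ge0$. The feasible allocations and the utilities are
$$
\mathcal A_y=\Big\{a:0\le a\le x,\ \sum_i a_{i,m}\le b_m\ \ \forall m\Big\},\qquad u_i(a,y)=\sum_m v_{i,m}\min\{a_{i,m},x_{i,m}\}.
$$
A mechanism $f$ maps each reported profile $y$ to a point of $\mathcal A_y$. Agents have weights $w_i\in(0,1]$. The original proof takes $w_i=1$, and weights bounded by a larger constant only multiply the welfare bound of Theorem 1 by that constant.

**Definition 1 (Welfare and Exploitability).**
$$
\mathbf{logNSW}(f,y)=\sum_i w_i\log u_i(f(y),y),\qquad \mathbf{expl}_i(f,y)=\sup_{y'}u_i(f(y'),y)-u_i(f(y),y),
$$
where $y'$ ranges over the profiles that differ from $y$ at most in agent $i$'s values and demands.

**Mechanism: RPF-Net.** The network has $R\ge1$ hidden layers of width $K$. The vector $\omega\in\mathbb R^d$ lists the entries of its weight matrices $W_k$ and biases $c_k$.

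1. Set $h_0=y$ and $h_k=\sigma_k(W_kh_{k-1}+c_k)$, where $\sigma_k$ is the ReLU for $k\le R$ and the identity for $k=R+1$. Put $z_\omega(y)=h_{R+1}$.
2. Return $f_\omega(y)=\phi_y(z_\omega(y))$, where the activation $\phi_y$ satisfies
$$
\phi_y(z)\in\operatorname*{argmin}_{a\in\mathcal A_y}\ -\sum_i w_i\log(v_i^\top a_i)+\langle a,z\rangle. \tag{1}
$$

The parameter set is $\Theta=\{\omega:\|\omega\|_1\le\Omega\}$.

We name two bounds that the original leaves implicit.

- $B$ bounds the entries of every profile. The original covering lemma likewise assumes bounded layer values, and the final estimate absorbs that bound into $\mathcal O(\cdot)$.
- $U$ bounds the utility an agent can obtain by any report. Under Assumption 1 below, the largest demand is a valid choice. The original proof uses $\psi$ in this role.

We take $B,\Omega\ge1$ and $L\ge2$, and assume that the functions in Definition 1 are measurable in $y$.

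## 3 Theoretical Guarantees

### 3.1 Generalization Bounds

Let $y^1,\dots,y^L$ be independent samples from a distribution $F$. The generalization errors are
$$
\begin{aligned}
\varepsilon_{\mathbf{logNSW}}(\omega)&=\frac1L\sum_l\mathbf{logNSW}(f_\omega,y^l)-\mathbb E_F[\mathbf{logNSW}(f_\omega,y)],\\
\varepsilon_{\mathbf{exp},i}(\omega)&=\mathbb E_F[\mathbf{expl}_i(f_\omega,y)]-\frac1L\sum_l\mathbf{expl}_i(f_\omega,y^l).
\end{aligned}
$$
The normalization $1/L$ is missing from the main text of Zeng et al. (2025) but present in their appendix.

**Assumption 1.** For some $\psi>1$, we have $1/\psi\le u_i(f_\omega(y),y)\le\psi$ for all $i$, all $\omega\in\Theta$ and all $y$ in the support of $F$. Values satisfy $\sum_m v_{i,m}\le1$.

The original bound is expressed through a Lipschitz constant $\Phi$ of the activation, which we take to be at least $1$:
$$
\|\phi_y(z)-\phi_y(z')\|_1\le\Phi\|z-z'\|_1\quad\text{for every profile }y. \tag{2}
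$$
We need (2) only when $z$ and $z'$ are outputs at $y$ of networks in $\Theta$.

**Theorem 1 (Generalization Bound).** *Suppose that Assumption 1 and (2) hold. For $\delta\in(0,1)$, let*
$$
r=\sqrt{\frac{d\log(2L\Phi B\Omega^{R+1})+\log(2(N+1)/\delta)}{2L}}.
$$
*With probability at least $1-\delta$, simultaneously for all $\omega\in\Theta$ and all $i$,*
$$
|\varepsilon_{\mathbf{logNSW}}(\omega)|\le 2N(\log\psi)\,r+\frac{2\psi}{L},\qquad |\varepsilon_{\mathbf{exp},i}(\omega)|\le Ur+\frac4L. \tag{3}
$$
*In particular,*
$$
\max\{\varepsilon_{\mathbf{logNSW}}(\omega),\varepsilon_{\mathbf{exp},i}(\omega)\}\le\mathcal O\left(\psi N\sqrt{\frac{Rd\log(LN\Omega\Phi\max\{K,MN\})}{L}}+N\sqrt{\frac{\log(1/\delta)}{L}}\right). \tag{4}
$$

The constant in (4) depends only on $B$, on $U$ and, in the second term, on $\psi$. The constant in the original second term also depends on the range of the losses.

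### 3.2 The Printed Form of the Bound

Zeng et al. (2025) print the first term of (4) as $\psi N\sqrt{Rd\log(\cdots)}/L$. Their derivation bounds it by a multiple of $\sqrt{\log(\text{covering number})/L}$, which gives (4). We therefore regard (4) as the intended theorem. The next result accounts for the literal version as well.

**Proposition 1.** *Under the hypotheses of Theorem 1, fix $i$ and $\delta\le1/2$. Consider the claim that the printed inequality holds with probability at least $1-\delta$.*

*(a) It is true for each $\omega$ fixed before sampling, with a constant depending only on $\psi$ and $U$.*

*(b) It is true simultaneously over $\Theta$ if the constant may also depend on $d,R,\Omega,\Phi,B$.*

*(c) It is false simultaneously over $\Theta$ if the constant must be independent of $d$ and $M$, even when $N=R=K=1$ and $\psi,U,\Omega,\Phi,B$ are fixed.*

### 3.3 The Role of the Lipschitz Constant

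Zeng et al. (2025) state without proof that Assumption 1 implies (2). This implication is false, which is why Theorem 1 lists (2) as a hypothesis. The original bound has content only when a finite $\Phi$ exists, so no case is lost.

**Proposition 2.** *(a) Assumption 1 does not imply (2), however ties in (1) are broken. Moreover, there are an instance and a tie-breaking rule satisfying Assumption 1 for which $\sup_{\omega\in\Theta}\varepsilon_{\mathbf{exp},1}(\omega)\ge1/9$ for every sample of every size.*

*(b) Under Assumption 1 alone, with probability at least $1-\delta$, every $\omega\in\Theta$ satisfies*
$$
|\varepsilon_{\mathbf{logNSW}}(\omega)|\le2N(\log\psi)\,r+2\sqrt{N/L},
$$
*where $r$ is evaluated with $B$ in place of $\Phi$.*

## 4 Conclusion

The generalization guarantee of RPF-Net follows from two facts: nearby parameters give nearby allocations at every report, and parameters with a large error occupy little volume. The proof of Theorem 1 uses the program (1) only through (2), so it applies to any Lipschitz allocation layer.

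## Appendix A. Proof of Theorem 1

We use Hoeffding's (1963) inequality: the average of $L$ i.i.d. variables with values in an interval of length $H$ differs from its expectation by more than $Ht$ with probability at most $2e^{-2Lt^2}$.

**Step 1: Nearby parameters give nearby outputs.** Take $\omega,\omega'\in\Theta$ and any input $y$. Let $\Delta_k$ be the $\ell_1$ distance between their parameters in layer $k$.

Each $\sigma_k$ acts coordinatewise, is 1-Lipschitz and fixes $0$. Every row and column of $[W_k\ c_k]$ has $\ell_1$ norm at most $\Omega$, and likewise for $\omega'$. Hence $\|h'_k\|_\infty\le B\Omega^k$ by induction, and
$$
\begin{aligned}
\|h_k-h_k'\|_1&\le\|W_k(h_{k-1}-h'_{k-1})\|_1+\|(W_k-W'_k)h'_{k-1}+c_k-c'_k\|_1\\
&\le\Omega\|h_{k-1}-h'_{k-1}\|_1+B\Omega^{k-1}\Delta_k.
\end{aligned}
$$
Dividing by $\Omega^{k-1}$ and summing over $k=1,\dots,R+1$ gives
$$
\|z_\omega(y)-z_{\omega'}(y)\|_1\le B\Omega^R\|\omega-\omega'\|_1. \tag{5}
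$$

**Step 2: Nearby parameters give nearby errors.** Put $\gamma=\Phi B\Omega^R\|\omega-\omega'\|_1$. By (2), (5) and $v_{i,m}\le1$, every true profile $y$ and report $y'$ satisfy
$$
\sum_i\big|u_i(f_\omega(y'),y)-u_i(f_{\omega'}(y'),y)\big|\le\|f_\omega(y')-f_{\omega'}(y')\|_1\le\gamma.
$$
The logarithm is $\psi$-Lipschitz on $[1/\psi,\psi]$, so $\mathbf{logNSW}$ changes by at most $\psi\gamma$ on the support of $F$. Each of the two terms defining $\mathbf{expl}_i$ changes by at most $\gamma$. Applying this to both the sample average and the expectation gives
$$
|\varepsilon_{\mathbf{logNSW}}(\omega)-\varepsilon_{\mathbf{logNSW}}(\omega')|\le2\psi\gamma,\qquad|\varepsilon_{\mathbf{exp},i}(\omega)-\varepsilon_{\mathbf{exp},i}(\omega')|\le4\gamma. \tag{6}
$$
In particular, the errors are continuous in $\omega$, and hence jointly measurable in $\omega$ and the sample.

**Step 3: Every parameter is near a good one.** Let $s=1/(2L\Phi B\Omega^{R+1})\in(0,1)$. Call $\omega$ *good* if
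$$
|\varepsilon_{\mathbf{logNSW}}(\omega)|\le2N(\log\psi)\,r\quad\text{and}\quad|\varepsilon_{\mathbf{exp},i}(\omega)|\le Ur\ \text{ for all }i,
$$
and *bad* otherwise. The welfare lies in $[-N\log\psi,N\log\psi]$ and each exploitability lies in $[0,U]$. By Hoeffding's inequality, a fixed $\omega$ is bad with probability at most
$$
2(N+1)e^{-2Lr^2}=\delta s^d.
$$
Integrating over $\omega$, the expected fraction of the volume of $\Theta$ that is bad is at most $\delta s^d$. By Markov's inequality, with probability at least $1-\delta$ this fraction is less than $s^d$.

On that event, take any $\omega\in\Theta$. The set $(1-s)\omega+s\Theta$ lies in $\Theta$ by convexity and occupies exactly the fraction $s^d$ of its volume. It therefore contains a good point $\omega'$. Since $\|\omega-\omega'\|_1\le2s\Omega$, we have $\gamma\le1/L$, and (6) gives (3).

Finally, $r=\mathcal O\big(\sqrt{Rd\log(LN\Omega\Phi)/L}+\sqrt{\log(1/\delta)/L}\big)$ with a constant depending only on $B$. Together with $\log\psi\le\psi$, this gives (4). ∎

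*Remark.* If the utility bounds hold only for some parameters, clip the utilities to $[1/\psi,\psi]$ inside the logarithms and clip the exploitabilities at $U$. Clipping is 1-Lipschitz, so the same proof gives (3) simultaneously for all parameters that satisfy the bounds.

## Appendix B. Proof of Proposition 1

**(a)** By Hoeffding's inequality, with probability at least $1-\delta$ both errors are at most
$$
\max\{2N\log\psi,U\}\sqrt{\log(4/\delta)/(2L)}.
$$
Up to a constant, this is bounded by the second term of the printed inequality.

**(b)** We use the classical chaining argument. By Step 2, both losses are $\Lambda$-Lipschitz in $\omega$, with $\Lambda=2\psi\Phi B\Omega^R$. For each $j\ge0$, partition $[-\Omega,\Omega]^d$ into $2^{jd}$ dyadic cubes. Choose a point of $\Theta$ in each cube that meets $\Theta$. For $j\ge1$, link each chosen point to the point chosen in its parent cube.

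Along a link of level $j$, the difference of losses lies in an interval of length $H_j=8\Lambda d\Omega2^{-j}$. Put $\rho=\sqrt{\log(2^{d+4}/\delta)/(2L)}$. By Hoeffding's inequality, a given error changes by more than $H_jj\rho$ along this link with probability at most $2(\delta2^{-d-4})^j$. Over both errors and all links, these probabilities sum to at most $4\sum_{j\ge1}(\delta/16)^j\le\delta/2$.

Outside this event, follow the cubes containing any $\omega\in\Theta$. By continuity, each error at $\omega$ is within $\sum_jH_jj\rho=16\Lambda d\Omega\rho$ of its value at the single point of level $0$. Apply (a) to that point with $\delta/2$. The resulting bound is $\mathcal O(N\sqrt{\log(1/\delta)/L})$, with a constant of the permitted kind.

**(c)** Take $N=R=K=w_1=1$ and $\Omega=B=2$. Let
$$
v=\big(\tfrac12,\tfrac1{2M},\dots,\tfrac1{2M}\big),\qquad b=(1,0,\dots,0),\qquad x_1=1,
$$
and let $x_2,\dots,x_M$ be independent and uniform on $\{1,2\}$. Then $\phi_y(z)=(1/\max\{1,z_1\},0,\dots,0)$, so $\Phi=1$ is valid. Since $|z_1|\le B\Omega^2=8$, the hypotheses hold on all of $\Theta$ with $\psi=16$ and $U=1$.

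For each $m\ge2$, a network with two unit weights outputs $z_1=x_m$ and has welfare $-\log(2x_m)$. The welfare errors of these $M-1$ networks are independent. Multiplied by $\sqrt L$, they converge in distribution to independent centered Gaussians of variance $(\log2)^2/4$.

Given $C>0$, choose $M$ so that the largest of these Gaussians exceeds $C$ with probability greater than $3/4$. For large $L$, some error then exceeds $C/\sqrt L$ with probability greater than $1/2$. But the printed bound with constant $C$ and $\delta=1/2$ equals $(C\sqrt{\log2}+o(1))/\sqrt L$, which is eventually smaller than $C/\sqrt L$. ∎

## Appendix C. Proof of Proposition 2

**(a)** Take $N=R=K=w_1=1$, $M=2$ and $\Omega=12$. Let $x=(1,1)$, $b\in[1,2]^2$ and $v\in\{p,q\}$, where $p=(\frac12,\frac12)$ and $q=(\frac23,\frac13)$.

Consider a minimizer of (1), with utility $u\le1$. If $a_1=1$, then $u\ge1/3$. Otherwise $a_1$ can be increased, so optimality gives $v_1/u\le z_1$. Network outputs are bounded on $\Theta$, so Assumption 1 holds for some $\psi$.

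At $v=p$ and for $0<\tau\le1$, the output biases can produce $z=(1,1+\tau)$ and $z'=(1+\tau,1)$. The unique minimizers are $(1,0)$ and $(0,1)$ respectively. Letting $\tau\to0$ contradicts (2).

For the second claim, let $F$ have $v=q$ and $b$ uniform on $[1,2]^2$. The finite subsets of $[1,2]^2$ have the cardinality of the continuum, so we may index them as $S_t$ with $t\in[1,2]$. At $v=p$ and $z=(t,t)$, both $(1/t,0)$ and $(0,1/t)$ minimize (1). Choose the latter if $b\in S_t$, and the former otherwise.

The network $z=(t+3\,\mathrm{ReLU}(v_1-v_2))\,(1,1)$ belongs to $\Theta$. Under it, truthfully reporting $q$ gives utility $2/(3(t+1))$. Reporting $p$ gives true utility $1/(3t)$ if $b\in S_t$, and $2/(3t)$ otherwise. The exploitability is therefore $0$ on $S_t$ and $2/(3t(t+1))\ge1/9$ elsewhere. Choosing $t$ so that $S_t$ is the set of sampled budgets proves the claim.

**(b)** Let $a$ and $a'$ minimize (1) at the same profile for $z$ and $z'$. Put $\lambda_i=\log(v_i^\top a_i/v_i^\top a_i')$. The first-order conditions at $a$ toward $a'$, and at $a'$ toward $a$, read
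$$
\sum_iw_i(e^{-\lambda_i}-1)\le\langle z,a'-a\rangle,\qquad\sum_iw_i(e^{\lambda_i}-1)\le\langle z',a-a'\rangle.
$$
Add them, and use $e^\lambda+e^{-\lambda}-2\ge\lambda^2$ and $\|a-a'\|_\infty\le B$. This gives $\sum_iw_i\lambda_i^2\le B\|z-z'\|_1$. By Cauchy–Schwarz, the two welfare values differ by at most $\sqrt{NB\|z-z'\|_1}$. In particular, the welfare error is continuous in $\omega$.

Now run Step 3 for the welfare alone, with $B$ in place of $\Phi$. By (5), the good point $\omega'$ satisfies $\|z_\omega(y)-z_{\omega'}(y)\|_1\le1/(LB)$ for every $y$. The welfare errors at $\omega$ and $\omega'$ thus differ by at most $2\sqrt{N/L}$, which proves the bound. ∎
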